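# Smooth Symmetric Rank-Two Updates for Generalized Equations: A Converse of the Broyden-Dennis-Moré Theorem in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smooth, memoryless, symmetric secant updates of rank at most two make the quasi-Newton method locally q-superlinearly convergent for all strongly regular generalized equations in $\mathbb{R}^n$, $n\ge4$. The single-valued part is assumed to have a symmetric derivative at the solution, with a Hölder-type remainder. The updates in question are exactly those which are, to first order, least-change updates for a weight $M(B)$ solving an explicit differential equation, and we integrate this equation locally. In particular, a weight $\varphi(B)$ is allowed if and only if $\varphi$ is a polynomial of degree at most two. An update that violates the condition converges only linearly on some strongly convex composite problems, from arbitrarily good initial data. There is no such rigidity for smooth equations with positive definite Jacobian, where a whole neighborhood of the BFGS update is superlinearly convergent.

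*Keywords:* Quasi-Newton methods, symmetric secant updates, BFGS update, generalized equations, strong metric regularity, superlinear convergence.

*2020 Mathematics Subject Classification:* 49J53, 65K10, 65K15, 90C53.

## 1. Introduction and preliminaries

This paper deals with the generalized equation
$$\text{Find}\quad x\in\mathbb{R}^n\quad\text{such that}\quad 0\in f(x)+F(x),\tag{1}$$
in which $F:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is a multifunction and $f:\mathbb{R}^n\to\mathbb{R}^n$ has a symmetric derivative at the solution. The main example is the minimization of $h+g$, with $h$ smooth and $g$ convex, for which $f=\nabla h$ and $F=\partial g$. The quasi-Newton method for (1) reads
$$0\in f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad B_{k+1}=\mathcal U(d_k,y_k,B_k),\tag{2}$$
where $d_k=x_{k+1}-x_k$, $y_k=f(x_{k+1})-f(x_k)$, and $\mathcal U$ is an updating formula.

For $F\equiv0$, Broyden, Dennis and Moré [7] proved the local q-superlinear convergence of Broyden's update and of the main symmetric updates, among them PSB, DFP and BFGS. Their argument developed into the theory of least-change secant updates (see [9], [10], [17]), and explicit rates are now available [18]. Quasi-Newton methods for (1) were studied by Josephy [15] and Bonnans [5], and for composite minimization in [16]. Dontchev [11] extended the Dennis-Moré theorem to (1). Broyden's update was analyzed under metric regularity in [2], and then by Adly and Ngai [1], who allow set-valued approximations and need only a pointwise estimate of the remainder of $f$; see also [19].

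The Dennis-Moré theorems of [1] and [11] characterize the *sequences* that converge superlinearly. About the *updates*, the works above give only sufficient conditions. They leave open whether the least-change structure is necessary, and whether an update that works for equations always works for generalized equations.

We answer both questions for smooth symmetric updates of rank at most two (Definition 1.1) in dimension $n\ge4$. To first order, such an update is described by a scale vector $c(s,B)$. We prove (Theorem 4.6) that (2) is locally q-superlinearly convergent under Assumption (A) below if and only if $c(s,B)$ is parallel to $M(B)s$, where $M(B)$ is symmetric positive definite and solves the differential equation (6). If the scale vector depends only on $s$ and $Bs$, this leaves, to first order, just the weighted PSB updates and the shifted BFGS updates (Corollary 5.1). By contrast, when $F\equiv0$ and the Jacobian is positive definite, it suffices that $c(s,B)$ lie in a fixed cone around $Bs$ (Theorem 5.3). Hence the second question has a negative answer. To our knowledge, these results are new.

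We now fix the notation. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and $p\odot q:=pq^T+qp^T$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $|W|=(W^2)^{1/2}$. If $W\in\mathbb S^n$, $\|u\|=1$, $P=I-uu^T$ and $a=\langle|W|u,u\rangle$, then
$$\|PWP\|_*\le\|W\|_*-a,\qquad\|Wu\|^2\le\|W\|a,\qquad|\langle Wu,u\rangle|\le a.\tag{3}$$
For the first inequality, split $W$ into its positive and negative parts to get $\|PWP\|_*\le\operatorname{tr}(P|W|P)$. Throughout, $\Omega\subset\mathbb S^n$ is open, $n\ge4$, and smooth means $C^\infty$.

**Definition 1.1.** An *update* on $\Omega$ is a smooth $\mathbb S^n$-valued mapping $\mathcal U(s,y,B)$, defined on an open set containing $\{(s,Bs,B):s\ne0,\ B\in\Omega\}$, such that
$$\mathcal U(s,y,B)s=y,\qquad\operatorname{rank}(\mathcal U(s,y,B)-B)\le2,\qquad\mathcal U(s,Bs,B)=B.$$
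Both $\mathcal U$ and its domain are required to be invariant under $(s,y)\mapsto(ts,ty)$, $t\neq0$.

This covers PSB, Greenstadt's update [14], DFP, BFGS, and the Broyden class with a constant parameter. It does not cover SR1, which is singular at $y=Bs$.

**Assumption (A).** The point $\bar x$ solves (1), and there are $A\in\Omega$, $K>0$ and $\gamma\in(0,1]$ such that

- (A.1) $\|f(x)-f(\bar x)-A(x-\bar x)\|\le K\|x-\bar x\|^{1+\gamma}$ for $x$ near $\bar x$;
- (A.2) $\Phi:=f(\bar x)+A(\cdot-\bar x)+F$ is strongly metrically regular at $(\bar x,0)$, that is, $\Phi^{-1}$ has a single-valued Lipschitz localization around $(0,\bar x)$.

**Definition 1.2.** An update is *admissible* if every problem satisfying (A) has the following property. There are a neighborhood $U$ of $\bar x$ and $\delta>0$ such that, for $B_0\in\mathbb S^n$ and $\|x_0-\bar x\|+\|B_0-A\|<\delta$, the method (2) generates a unique sequence in $U$, which either reaches $\bar x$ or converges to it q-superlinearly.

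A linear change of variables $x=Gx'$ replaces $s,y,B$ by $G^{-1}s$, $G^Ty$, $G^TBG$. All our definitions are invariant under such changes. We use them to reduce a given positive definite matrix to $I$.

## 2. Scale vectors and compatible weights

We first show that every update agrees to first order with a member of Dennis's class (see [9]).

**Lemma 2.1.** *For every update there is a unique smooth mapping $c(s,B)$, called its scale vector, such that $\langle c(s,B),s\rangle=1$ and*
$$\mathcal U(s,y,B)=B+r\odot c-\langle r,s\rangle cc^T+O\big(\|r\|^2/\|s\|^2\big),\qquad r:=y-Bs,\tag{4}$$
*locally uniformly in $B\in\Omega$. Moreover, $c(ts,B)=c(s,B)/t$.*

*Proof.* Fix $s$ and $B$, and let $\Delta(r)$ be the derivative of $\mathcal U(s,Bs+tr,B)$ at $t=0$. Then $\Delta$ is linear, $\Delta(r)s=r$ and $\operatorname{rank}\Delta(r)\le2$.

Let $0\ne r\perp s$. Since $\langle\Delta(r)s,s\rangle=0$ and $\Delta(r)s\neq0$, the matrix $\Delta(r)$ is indefinite. It therefore equals $p\odot q$, with one factor orthogonal to $s$. Thus $\Delta(r)=r\odot c_r$ with $\langle c_r,s\rangle=1$. For fixed $x$, the linear form $r\mapsto\langle\Delta(r)x,x\rangle=2\langle r,x\rangle\langle c_r,x\rangle$ on $s^\perp$ vanishes whenever $\langle r,x\rangle=0$, so it is a multiple of $\langle r,x\rangle$. It follows that $c_r=c$ does not depend on $r$.

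Write $\Delta(c)=cc^T+R$, so that $Rs=0$. For $z\perp s$, the matrix $\Delta(c+z)=(c+z)(c+z)^T+R-zz^T$ has rank $1+\operatorname{rank}(R-zz^T)$. Hence $\operatorname{rank}(R-zz^T)\le1$ for all $z\perp s$, which forces $R=0$. Now (4) is Taylor's formula. Uniqueness, smoothness and homogeneity of $c$ follow from $\Delta(r)=r\odot c$ for $r\perp s$. □

A *weight* is a smooth mapping $M$ from $\Omega$ to the symmetric positive definite matrices. An update *has the weight $M$* if
$$c(s,B)=\frac{M(B)s}{\langle M(B)s,s\rangle}.\tag{5}$$
In this case the principal part of (4) is the least-change symmetric secant update for the norm $\|M^{-1/2}(\cdot)M^{-1/2}\|_F$. Multiplying $M$ by a positive function does not change $c$. PSB has the weight $I$, DFP and BFGS have the weight $B$, and Greenstadt's update has the weight $B^2$.

**Definition 2.2.** Put $\theta_B(H):=\operatorname{tr}(M(B)^{-1}H)$. The weight $M$ is *compatible* if for each $B\in\Omega$ there are $L\in\mathbb S^n$ and a linear form $\lambda$ on $\ker\theta_B$ such that, with $M=M(B)$,
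$$DM(B)[H]=MLH+HLM+\lambda(H)M\qquad\text{for all }H\in\ker\theta_B.\tag{6}$$

The pair $(L,\lambda)$ is unique, and therefore smooth in $B$. Indeed, let $M=I$ and suppose that $LH+HL\in\mathbb RI$ for all trace-free $H$. Taking $H=e_i\odot e_j$ in an eigenbasis of $L$ shows that any two eigenvalues of $L$ have sum zero, so $L=0$.

To integrate (6) we need an algebraic fact.

**Lemma 2.3.** *Let $\Psi$ be a linear mapping from the trace-free symmetric matrices to $\mathbb S^n$ such that*
$$\Psi(H')H+H\Psi(H')-\Psi(H)H'-H'\Psi(H)\in\mathbb RI\quad\text{for all }H,H'.\tag{7}$$
*Then $\Psi(H)=-\kappa H$ for some $\kappa\in\mathbb R$.*

*Proof.* In an arbitrary orthonormal basis, let $\psi(ij;kl)$ be the $(k,l)$ entry of $\Psi(e_i\odot e_j)$. Take $H'=e_1\odot e_2$ and $H=e_1\odot e_3$. The entries $(3,4)$, $(1,4)$, $(2,3)$ and $(1,3)$ of (7) give
$$\psi(12;14)=0,\qquad\psi(12;34)=\psi(13;24),\qquad\psi(12;12)=\psi(13;13),$$
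$$\psi(12;11)+\psi(12;33)=\psi(13;23)=0,$$
where the last equality is a relabeling of the first. With $H=e_3\odot e_4$, the entry $(3,4)$ gives $\psi(12;33)+\psi(12;44)=0$. So the diagonal of $\Psi(e_1\odot e_2)$ vanishes.

Replacing $e_1$ by $(e_1+e_3)/\sqrt2$ in the first identity yields $\psi(12;34)+\psi(23;14)=0$. The two terms are equal by the second identity, so both vanish. Thus $\Psi(p\odot q)=k(p,q)\,p\odot q$ for all orthonormal $p,q$.

By the third identity, $k(p,q)=k(p,q')$ when $p,q,q'$ are orthonormal. As $n\ge4$, the symmetric function $k$ is constant. The matrices $p\odot q$ span the trace-free matrices, and the lemma follows. □

**Theorem 2.4.** *A weight $M$ is compatible if and only if the following two conditions hold.*

(i) *The hyperplanes $\ker\theta_B$ are tangent to a foliation of $\Omega$.*

(ii) *For each $A\in\Omega$ there are $L\in\mathbb S^n$ and $\kappa\in\mathbb R$ such that, on the local leaf through $A$, the matrix $M(A+E)$ is a positive multiple of*
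$$(I+EL)M(A)(I+LE)-\kappa\,EM(A)^{-1}E.\tag{8}$$

*In that case, near any point of $\Omega$ one can multiply $M$ by a smooth positive function so that, with smooth $L$ and $\kappa$,*
$$DM[H]=MLH+HLM,\qquad DL[H]=-LHL-\kappa M^{-1}HM^{-1}\qquad(H\in\ker\theta).\tag{9}$$

*Proof.* Differentiating (8) at $E=0$ gives (6). Conversely, let $M$ be compatible. For $H,H'\in\ker\theta$,
$$\operatorname{tr}\big(M^{-1}DM[H']M^{-1}H\big)=\operatorname{tr}(LH'M^{-1}H)+\operatorname{tr}(LHM^{-1}H')$$
is symmetric in $H,H'$. So $d\theta$ vanishes on $\ker\theta$, and (i) follows from the Frobenius theorem.

On a leaf, (6) is the identity $dM=ML\,dB+dB\,LM+\lambda M$ between matrix-valued forms. Put $\Psi=dL+L\,dB\,L$. At a point where $M=I$, exterior differentiation gives
$$\Psi\wedge dB-dB\wedge\Psi+(d\lambda)I=0.$$
By Lemma 2.3, $\Psi=-\kappa\,dB$, and then $d\lambda=0$. In general coordinates, $\Psi=-\kappa M^{-1}dB\,M^{-1}$. In a foliation chart around $A$, choose a smooth $\phi$ with $\phi(A)=0$ and $d\phi=\lambda$ along the leaves. Replacing $M$ by $e^{-\phi}M$ and rescaling $\kappa$, we obtain (9).

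Put $N=LML-\kappa M^{-1}$. By (9), $d(ML)=dB\,N$ on a leaf. Hence $H\,dN(H')=H'\,dN(H)$ for all tangent $H,H'$. At a point where $M=I$, take $H'=p\odot q$ with $p\perp q$. Then every trace-free $H$ maps the range of $dN(H')$ into $\operatorname{span}\{p,q\}$, which forces $dN(H')=0$.

So $N$ is constant on the local leaf through $A$, and there $ML=M(A)L(A)+EN$. Integrating the first equation in (9) gives
$$M(A+E)=M(A)+M(A)L(A)E+EL(A)M(A)+ENE,$$
which is (8). □

**Remark 2.5.** (1) Each polynomial (8) is itself compatible wherever it is positive definite. Take $M(A)=I$ and $G=I+EL$. Then $DM[H]=\Lambda H+H\Lambda^T$ with $\Lambda=GL-\kappa E$. The matrix
$$\Lambda M=G(LG)G^T-\kappa(EGG^T+GLE^2)+\kappa^2E^3$$
is symmetric, and hence so is $M^{-1}\Lambda$.

(2) The polynomial may change from leaf to leaf. Let $C\in\mathbb S^n$ be non-scalar. For $B$ near $0$, put $M(B)=(I+tC)^{-1}$ with $t=\operatorname{tr}B/(1-\operatorname{tr}CB)$. This weight is constant on the hyperplanes $\operatorname{tr}((I+tC)B)=t$, so (6) holds with $L=0$. Since $DM(0)[H]=-(\operatorname{tr}H)C$, it is not proportional to a single polynomial (8).

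## 3. Convergence of the updates with a compatible weight

The weight moves with $B_k$, which in general does not converge to $A$. We therefore measure the error by a nuclear norm that also moves with $B_k$.

**Lemma 3.1.** *Let $\mathcal U$ have a compatible weight and let $A\in\Omega$. There are $\varepsilon,C>0$ and a function $V$, defined near $A$ and satisfying $C^{-1}\|B-A\|\le V(B)\le C\|B-A\|$, such that*
$$V(\mathcal U(s,y,B))\le V(B)-\frac{\|(B-A)s\|^2}{\|s\|^2}+C\sigma,\qquad\sigma:=\frac{\|y-As\|}{\|s\|},\tag{10}$$
*whenever $\|B-A\|\le\varepsilon$ and $\sigma\le\varepsilon$.*

*Proof.* Normalize $M$ near $A$ so that (9) holds. For arbitrary $H\in\mathbb S^n$, both formulas in (9) then hold with an error $O(|\theta(H)|)$. Put
$$E=B-A,\qquad W=W(B)=E(I-L(B)E)^{-1}\in\mathbb S^n,$$
$$\nu(W,M)=\|M^{-1/2}WM^{-1/2}\|_*,\qquad V(B)=\nu(W(B),M(B)).$$
The function $V$ is Lipschitz and comparable to $\|E\|$. The number $\nu(W,M)$ is the sum of the moduli of the eigenvalues of $M^{-1}W$, so it is invariant under simultaneous congruence. Perturbing $W$ by $W'$ and $M$ by a small $M'$ changes it by $O(\|W'\|+\|W\|\|M'\|)$.

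Differentiation gives $DW[H]=(I+WL)H(I+LW)+W\,DL[H]\,W$. By (9),
$$DW[H]=H+WLH+HLW-\kappa WM^{-1}HM^{-1}W+O(\|E\|^2|\theta(H)|).\tag{11}$$

Scale $(s,y)$ so that $\langle Ms,s\rangle=1$, and put
$$\rho=Es,\qquad H=-\rho\odot Ms+\langle\rho,s\rangle Ms(Ms)^T.$$
Then $\theta(H)=-\langle\rho,s\rangle$, and (4) gives
$$\mathcal U(s,y,B)=B+H+O(\|\rho\|^2+\sigma).\tag{12}$$

Observe that $W(s-L\rho)=\rho$. Let $u$ be the positive multiple of $s-L\rho$ with $\langle Mu,u\rangle=1$, and let $P=I-u(Mu)^T$. Since $u=s+O(\|\rho\|)$ and $Wu=\rho+O(\|\rho\|^2)$, we have
$$W+H=P^TWP+O(\|\rho\|^2).$$
Also $Ws=O(\|\rho\|)$, so the term of (11) containing $\kappa$ is $O(\|\rho\|^2)$. With $G=I+LH$, Taylor's formula yields
$$M(B+H)=G^TMG+O(|\theta(H)|+\|\rho\|^2),$$
$$W(B+H)=G^TP^TWPG+O(\|E\|^2|\theta(H)|+\|\rho\|^2).$$
Consequently,
$$V(B+H)\le\nu(P^TWP,M)+O(\|E\||\theta(H)|+\|\rho\|^2).$$

Apply (3) to $M^{-1/2}WM^{-1/2}$ and the unit vector $M^{1/2}u$. With the corresponding number $a$,
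$$\nu(P^TWP,M)\le V(B)-a,\qquad\|\rho\|^2=O(\|E\|a),\qquad|\theta(H)|=O(a).$$
Together with (12), these estimates give
$$V(\mathcal U(s,y,B))+\frac{\|\rho\|^2}{\|s\|^2}\le V(B)-a+O(\|E\|a)+O(\sigma).$$
For small $\varepsilon$ this implies (10). □

**Theorem 3.2.** *Every update with a compatible weight is admissible.*

*Proof.* The induction follows the pattern of [7] and [1]. Let $S$ be the localization of $\Phi^{-1}$, with Lipschitz constant $\alpha$, and let $U$ be a small closed ball centered at $\bar x$. Put $E_k=B_k-A$, $\epsilon_k=\|x_k-\bar x\|$ and $R_k=f(x_k)-f(\bar x)-A(x_k-\bar x)$.

When $\epsilon_k$ and $\|E_k\|$ are small, the inclusion in (2) is equivalent on $U$ to
$$x=S\big(-R_k-E_k(x-x_k)\big).$$
The right-hand side is a contraction of $U$ into itself. So $x_{k+1}$ exists, is unique in $U$, and satisfies
$$\epsilon_{k+1}\le\alpha\big(K\epsilon_k^{1+\gamma}+\|E_kd_k\|\big).\tag{13}$$
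Since $\|d_k\|\le\epsilon_k+\epsilon_{k+1}$, there is $\varepsilon_0>0$ such that $0<\epsilon_k\le\varepsilon_0$ and $\|E_k\|\le\varepsilon_0$ imply
$$\epsilon_{k+1}\le\tfrac12\epsilon_k,\qquad\sigma_k:=\frac{\|y_k-Ad_k\|}{\|d_k\|}\le4K\epsilon_k^\gamma.\tag{14}$$
We take $\varepsilon_0$ so small that Lemma 3.1 applies. As long as these bounds hold, summing (10) gives
$$V(B_{k+1})+\sum_{j\le k}\frac{\|E_jd_j\|^2}{\|d_j\|^2}\le V(B_0)+\frac{4CK\epsilon_0^\gamma}{1-2^{-\gamma}}.$$
For sufficiently good initial data, the right-hand side is at most $\varepsilon_0/C$. Then $\|E_{k+1}\|\le\varepsilon_0$ and the induction continues. Unless $\bar x$ is reached, we get $\|E_kd_k\|/\|d_k\|\to0$, and (13) gives $\epsilon_{k+1}/\epsilon_k\to0$. □

## 4. Converse of the Broyden-Dennis-Moré theorem

Fix $A\in\Omega$. If $f(x)=Ax$, the error $E=B-A$ is transformed by
$$T_s(E):=\mathcal U(s,As,A+E)-A.$$
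For small $E$ and unit $s$, formula (4) reads
$$T_s(E)=P^TEP+O(\|Es\|^2),\qquad P=I-s\,c(s,A+E)^T.\tag{15}$$

**Definition 4.1.** The update is *persistent at $A$* if for every $\varepsilon>0$ there are $\eta>0$, unit vectors $s_k$ and matrices $E_k\in\mathbb S^n$ such that
$$E_{k+1}=T_{s_k}(E_k),\qquad\|E_k\|<\varepsilon,\qquad|\langle E_ks_k,s_{k+1}\rangle|\ge\eta\qquad(k\ge0).\tag{16}$$

The next lemma shows that a multifunction can force the method to follow such a sequence.

**Lemma 4.2.** *Let $\mathcal U$ be persistent at $A$.*

(i) *The update is not admissible.*

(ii) *For every $\delta>0$ there are a convex function $g:\mathbb R^n\to\mathbb R$, a number $\tau\in(0,1)$ and initial data with $0<\|x_0\|<\delta$ and $\|B_0-A\|<\delta$ having the following properties. The function $\frac12\langle Ax,x\rangle+g(x)$ is strongly convex with minimizer $0$, and the sequence generated by (2) for $f=A$, $F=\partial g$ satisfies $\|x_k\|\ge\frac14\tau^k\|x_0\|$ for all $k$.*

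*Proof.* (i) For each $j\ge3$, take a sequence $(s_k^j,E_k^j)$ as in (16), with $\varepsilon=1/j$ and constant $\eta_j$. List the pairs $(j,i)$, $i\ge0$, so that $(j,i)$ precedes $(j,i+1)$. Following this list, choose lengths $t^j_{2i}>0$ and $t^j_{2i+1}=\eta_jt^j_{2i}/4$ in such a way that all lengths chosen after any $t_k^j$ are at most $\eta_jt_k^j/4$. Put
$$d_k^j=t_k^js_k^j,\qquad x_k^j=-\sum_{l\ge k}d_l^j,\qquad z_k^j=-E_k^jd_k^j.$$
In the order of construction, the norms $\|z_k^j\|$ decrease by a factor of at least $4$. Moreover, $\|x^j_{k+1}\|\le\|z_k^j\|$. So the assignment $z_k^j\mapsto x_{k+1}^j$, $0\mapsto0$ is $2$-Lipschitz. By Kirszbraun's theorem it extends to a $2$-Lipschitz mapping $S$ on $\mathbb R^n$.

The problem $f=A$, $F=S^{-1}-A$ satisfies (A) at $\bar x=0$. Its subproblems are $x=S(-E_k(x-x_k))$, and they have unique solutions when $\|E_k\|<1/2$. Hence each $(x_k^j,A+E_k^j)_k$ is generated by (2). The initial data tend to $(0,A)$ as $j\to\infty$, while $\|x^j_{2i+1}\|\ge\frac{\eta_j}{8}\|x^j_{2i}\|>0$ for all $i$.

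(ii) Choose $\mu\ge0$ such that $\tilde A=A+\mu I$ is positive definite. Take a sequence (16) with $\varepsilon$ smaller than $1$, $\delta$ and the least eigenvalue of $\tilde A$. Changing signs successively, we may assume $\langle E_ks_k,s_{k+1}\rangle\ge\eta$. Put
$$d_k=\tau^ks_k,\qquad x_k=-\sum_{l\ge k}d_l,\qquad w_{k+1}=-E_kd_k-\tilde Ax_{k+1}.$$
If $\tau\le\eta/16$ is small enough, then
$$\tfrac12\tau^k\le\|x_k\|\le2\tau^k,\qquad\|w_k\|\le2\tau^{k-1},\qquad\pi_k:=\langle w_k,x_k\rangle\ge\tfrac12\eta\tau^{2k-1}.$$
Define
$$g_0(x)=\sup_{j\ge1}\big(\langle w_j,x\rangle-\tfrac12\pi_j\big),\qquad g=g_0+\tfrac\mu2\|\cdot\|^2.$$
Then $g_0$ is finite and convex, and $g_0\ge0=g_0(0)$.

At $x_k$, the term with $j=k$ is at least $\eta\tau^{2k-1}/4$. The terms with $j>k$ are at most $4\tau^{2k}$, and those with $j<k$ are at most $\tau^{2j-1}(4\tau-\eta/4)\le0$. So $w_k\in\partial g_0(x_k)$ for $k\ge1$, which is the inclusion in (2). The subproblems are strongly convex, so their solutions are unique. A dilation of the construction makes $\|x_0\|<\delta$. □

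Suppose now that $\mathcal U$ is not persistent at $A$. Fix a small $\varepsilon>0$ for which no sequence (16) exists, and put $\mathcal O=\{E\in\mathbb S^n:\|E\|<\varepsilon\}$. We regard $E\mapsto T_s(E)$ as a control system.

A *path* is a finite succession of mappings $T_s$ along which the matrices remain in $\mathcal O$. We write $E\leadsto E'$ if $E'\in\mathcal O$ is a limit of endpoints of paths starting at $E$. Since the $T_s$ are continuous, this relation is transitive.

**Lemma 4.3.** *There is $C>0$ with the following property. If $E^\circ\in\mathcal O$ has rank at most $m<n$ and $E$ is close enough to $E^\circ$, then $E\leadsto E'$ for some $E'$ of rank at most $m$ with $\|E'-E^\circ\|\le C\|E-E^\circ\|$. The required closeness is uniform for $E^\circ$ in compact subsets of $\mathcal O$.*

*Proof.* Write $c(s)=c(s,A+E^\circ)$, and fix a subspace $Y\subset\ker E^\circ$ of dimension $n-m$. Since $c$ is odd, the Borsuk-Ulam theorem provides unit vectors $s_1,\dots,s_{n-m}\in Y$ with $\langle c(s_j),s_i\rangle=0$ for $i<j$. They form a basis of $Y$. With $P_j=I-s_jc(s_j)^T$, the product $\Pi=P_1\cdots P_{n-m}$ vanishes on $Y$.

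By (15), $T_{s_j}(E^\circ+Z)=E^\circ+P_j^TZP_j+O(\|Z\|^2)$. These $n-m$ steps therefore send $E^\circ+Z$ to
$$E^\circ+\Pi^TZ\Pi+O(\|Z\|^2).$$
The matrix $E^\circ+\Pi^TZ\Pi$ vanishes on $Y$, so its rank is at most $m$. Repeat the construction with this matrix in place of $E^\circ$. The constants are uniform, so the errors decrease quadratically and the total displacement is $O(\|Z\|)$. The limit is the required $E'$. □

Let $m\in\{1,2\}$, and let $J$ be an $m\times m$ diagonal matrix with diagonal entries $\pm1$. Put
$$\mathcal X=\{X\in\mathbb R^{n\times m}:\operatorname{rank}X=m,\ XJX^T\in\mathcal O\},$$
$$\mathcal R(X)=\{X'\in\mathcal X:XJX^T\leadsto X'JX'^T\}.$$
The set $\mathcal R(X)$ is closed in $\mathcal X$. The mapping $X\mapsto XJX^T$ is a submersion into the manifold of symmetric matrices of rank $m$. So Lemma 4.3 can be expressed in terms of $X$, through local Lipschitz right inverses.

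Call $Z$ *tangent at $X$* if $X+t_iZ+o(t_i)\in\mathcal R(X)$ for some sequence $t_i\downarrow0$. The use of nearest points and Lie brackets below is in the spirit of Bony [6].

**Lemma 4.4.** *For a dense set of $X\in\mathcal X$, there is a nonzero linear form $\xi$ such that $\xi(Z)\le0$ for all $Z$ tangent at $X$.*

*Proof.* Let $X_0\in\mathcal X$ and $E^\circ=X_0JX_0^T$. We claim that there are points $X'$ arbitrarily close to $X_0$ with $X_0\notin\mathcal R(X')$.

Suppose not. By Lemma 4.3 and transitivity, $E\leadsto E^\circ$ for all $E$ in a closed ball $\mathcal K\subset\mathcal O\setminus\{0\}$ centered at $E^\circ$. Fix $E\in\mathcal K$ and a unit vector $u$. There is a path $E=E_1,\dots,E_{l+1}$, with directions $s_1,\dots,s_l$, which ends in $\operatorname{int}\mathcal K$. We may take $l\ge1$, since $T_s$ fixes $E^\circ$ for $s\in\ker E^\circ$. No $E_i$ vanishes, because $T_s(0)=0$. After small successive perturbations of the $s_i$, all the numbers
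$$|\langle u,s_1\rangle|,\qquad\|E_is_i\|,\qquad|\langle E_is_i,s_{i+1}\rangle|$$
are positive.

The same directions work for all pairs near $(E,u)$. By compactness, finitely many lists of directions suffice for all pairs, and the displayed numbers have a common positive lower bound. Concatenate such paths, taking for $u$ each time the direction of the last vector $E_ls_l$. This produces a sequence (16), a contradiction. The claim is proved.

For such an $X'$, let $X$ be a point of $\mathcal R(X')$ nearest to $X_0$ in the Frobenius norm. Then $0<\|X-X_0\|_F\le\|X'-X_0\|_F$. Since $\mathcal R(X)\subset\mathcal R(X')$, the form $\xi(Z)=\operatorname{tr}((X_0-X)^TZ)$ has the required property. □

**Lemma 4.5.** *Let $c:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ be continuous, with $\langle c(s),s\rangle=1$ and $c(ts)=c(s)/t$. If $c$ maps each hyperplane through $0$ into a hyperplane through $0$, then $c(s)=Ms/\langle Ms,s\rangle$ for a matrix $M$ with $\langle Ms,s\rangle>0$ for $s\ne0$.*

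*Proof.* For a subspace $Y$, let $D(Y)$ be the span of $c(Y\setminus\{0\})$. If $Y$ is proper, there is $s\ne0$ orthogonal to $D(Y)$. Then $s\notin Y$ and $c(s)\notin D(Y)$. So $\dim D(Y)-\dim Y$ does not decrease when $Y$ is replaced by $Y+\mathbb Rs$. Continuing up to $\mathbb R^n$, we obtain $\dim D(Y)\le\dim Y$. In particular, the mapping induced by $c$ on projective space preserves collinearity.

Suppose that $c(s)\parallel c(s')$ with $s,s'$ independent. Choose $u\perp c(s)$ outside $\operatorname{span}\{s,s'\}$. Then $c(u)$ is not parallel to $c(s)$. Both planes $Y_1=\operatorname{span}\{s,u\}$ and $Y_2=\operatorname{span}\{s',u\}$ are mapped into the plane $\Pi=\operatorname{span}\{c(s),c(u)\}$. Take $0\neq z\in Y_1+Y_2$ orthogonal to $\Pi$. Then $c(z)\notin\Pi$, so $z\notin Y_1\cup Y_2$.

Write $z=p+q$ with $p\in Y_1$ and $q\in Y_2$. The possible $q$ form an affine line, which represents every direction of $Y_2$ except $u$. For $q'\in Y_2$ near $q$, the vectors $c(p)$, $c(q')$, $c(p+q')$ are dependent, and only the last lies outside $\Pi$. Thus $c(q')\parallel c(p)$. So the direction of $c$ is locally constant on that affine line, and by continuity it is constant on $Y_2\setminus\{0\}$. This contradicts the independence of $c(s')$ and $c(u)$.

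The induced mapping is therefore injective, and it is onto by invariance of domain. By the fundamental theorem of projective geometry [3], a collinearity-preserving bijection of a real projective space of finite dimension at least two is induced by an invertible matrix $M$. Finally, $\langle Ms,s\rangle$ never vanishes, and we choose the sign of $M$ to make it positive. □

**Theorem 4.6.** *Let $n\ge4$. An update in the sense of Definition 1.1 is admissible if and only if it has a compatible weight. If it has none, then the conclusion of Lemma 4.2(ii) holds for some $A\in\Omega$.*

*Proof.* By Theorem 3.2 and Lemma 4.2, it suffices to show that an update which is persistent at no point of $\Omega$ has a compatible weight. Each step below is carried out for all $A\in\Omega$ before the next one begins. We write $B=A+XJX^T$, and $b_i$ denotes the $i$-th column of $X$.

*Step 1: the scale vector has the form (5).* Let $s\neq0$ with $X^Ts=0$, and let $\alpha\in\mathbb R^m$. Choose $w$ with $X^Tw=-\alpha$. Applying (15) in the direction $s+tw$, and then Lemma 4.3, we obtain
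$$X+t\,c(s,B)\alpha^T+O(t^2)\in\mathcal R(X)\tag{17}$$
for small $t$ of either sign, locally uniformly in $(X,s,\alpha)$. Thus the form $\xi$ of Lemma 4.4 vanishes on all these matrices $c(s,B)\alpha^T$.

Take $m=1$ and $J=1$. Let $X=b$ tend to $0$ through the dense set of Lemma 4.4, with $b/\|b\|$ tending to a given unit vector $v$. A cluster point of the normalized forms $\xi$ vanishes on $c(s,A)$ for all $s\perp v$. By Lemma 4.5, (5) holds at $A$ with a matrix $M(A)$, not yet known to be symmetric.

Put $e=e_1+\dots+e_n$ and normalize $M$ by $M(B)e=c(e,B)$. Then $M(B)e_i=\alpha_ic(e_i,B)$, where the $\alpha_i$ solve the nonsingular system $\sum_i\alpha_ic(e_i,B)=c(e,B)$. So $M$ is smooth.

*Step 2: a bracket identity.* Put $g_B(p,q)=p^TM(B)^{-1}q$, and let $g'_B[H]$ be its derivative with respect to $B$. The matrices $c(s,B)\alpha^T$ of Step 1 span
$$\mathcal D(X)=\{Z:\ g_B(b_i,Z_j)=0\text{ for all }i,j\},$$
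where $Z_j$ is the $j$-th column of $Z$. Hence, at a point given by Lemma 4.4, $\xi$ is the value of a differential form
$$\omega=\sum_{i,j}\xi_{ij}\,g_B(b_i,db_j)$$
with constant coefficients. We normalize them by $\sum\xi_{ij}^2=1$. The form $\omega$ vanishes on $\mathcal D$ at every point.

Consider smooth local vector fields $Z(X)=c(s(X),B)\alpha^T$ with $X^Ts(X)=0$. By (17), transitivity and the convergence of Euler's method, their flows, in both time directions, carry $X$ into $\mathcal R(X)$. The commutator formula for flows shows that $\pm[Z,Z']$ is tangent at $X$ for any two such fields. Therefore, at the chosen point,
$$d\omega(Z,Z')=-\xi([Z,Z'])=0.\tag{18}$$

*Step 3: errors of rank one.* For $m=1$ and $J=1$, identity (18) says that
$$g_B(p,q)-g_B(q,p)+g_B'[b\odot p](b,q)-g_B'[b\odot q](b,p)=0\tag{19}$$
for $p,q\in M(B)b^\perp$. Let $b\to0$ with $b/\|b\|\to v$. We find that $g_A$ is symmetric on $M(A)v^\perp$. Any two vectors lie in such a hyperplane, so $M(A)$ is symmetric. As $A$ is arbitrary, $M$ is a weight.

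Now change variables so that $M(A)=I$, and put
$$Q(p,q;u,v)=g_A'[p\odot q](u,v).$$
The first two terms of (19) cancel. Dividing by $\|b\|^2$ and passing to the limit, we get
$$Q(v,p;v,q)=Q(v,q;v,p)\qquad\text{for }p,q\perp v.\tag{20}$$

*Step 4: errors of rank two.* We show that
$$Q(v_1,p;v_2,q)=0\qquad\text{for all orthonormal }v_1,v_2,p,q.\tag{21}$$
Take $m=2$ and $J=\operatorname{diag}(1,\iota)$ with $\iota=\pm1$. Choose points $X=\delta(v_1,2v_2)+o(\delta)$, $\delta\downarrow0$, in the dense set of Lemma 4.4. Along a subsequence, $(\xi_{ij})$ tends to a nonzero matrix $(\bar\xi_{ij})$.

If $p',q'$ are $g_B$-orthogonal to $b_1$ and $b_2$, then (18) with $Z=(p',0)$ and $Z'=(0,q')$ gives
$$(\xi_{12}-\xi_{21})g_B(p',q')+\sum_i\xi_{i2}\,g_B'[b_1\odot p'](b_i,q')-\iota\sum_i\xi_{i1}\,g_B'[b_2\odot q'](b_i,p')=0.\tag{22}$$
Taking $p'=q'$ of unit length shows that $\bar\xi_{12}=\bar\xi_{21}$. The flow of the field $(b_2,-\iota b_1)$ does not change $XJX^T$, so $\xi$ vanishes on this field. Dividing by $\delta^2$ gives $4\bar\xi_{21}=\iota\bar\xi_{12}$. Hence $\bar\xi_{12}=\bar\xi_{21}=0$.

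Next we determine the sign of $\bar\xi_{ii}$. Write $M=M(B)$, choose $s$ with $X^Ts=0$ and $\langle Ms,s\rangle=1$, and put $w=M^{-1}b_i/\delta$. Then $\langle Mw,s\rangle=0$, so $c(s+tw,B)=Ms+tMw+O(t^2)$. It follows that
$$X_t:=(I-Mss^T)\big(I-c(s+tw,B)(s+tw)^T\big)X=X-t^2Mww^TX+O(t^3).$$
Apply $T_{s+tw}$ and then $T_s$ to $XJX^T$. In both steps, the residual in (15) and the change of the matrix are $O(t\delta^2)$. So the result is $X_tJX_t^T+O(t^2\delta^4)$, with a constant independent of $\delta$.

By homogeneity, the local right inverses of $X\mapsto XJX^T$ at our points have Lipschitz constants $O(1/\delta)$. Lemma 4.3 thus gives $X_t+O(t^2\delta^3)\in\mathcal R(X)$ for small $t$. Letting $t\to0$, we obtain a tangent vector of the form
$$-\delta^{-2}b_ib_i^TM^{-1}X+O(\delta^3).$$
Apply $\xi$, divide by $\delta^2$ and let $\delta\to0$. This gives $\bar\xi_{ii}\ge0$.

Finally, use (22) with $p'\to p$, $q'\to q$ and $g_B(p',q')=0$. After division by $2\delta^2$, the limit is
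$$\bar\xi_{22}\,Q(v_1,p;v_2,q)=\iota\,\bar\xi_{11}\,Q(v_2,q;v_1,p).$$
The two coefficients are nonnegative and not both zero. Therefore
$$\iota\,Q(v_1,p;v_2,q)\,Q(v_2,q;v_1,p)\ge0.$$
Both signs of $\iota$ are allowed, so the product vanishes. Regarded as functions of the first four columns, its factors are analytic on the connected manifold $SO(n)$. Hence one of them vanishes identically. Relabeling, and changing a sign if necessary, we obtain (21).

*Step 5: conclusion.* We use Weyl's theorem [12, §19.5]: the trace-free tensors of a given order are the sum of their images under the Young symmetrizers, and each nonzero image is an irreducible $O(n)$-module.

The span of the tensors $u_1\otimes\dots\otimes u_4$ with orthonormal $u_i$ consists of trace-free tensors. It is invariant under $O(n)$ and under permutations of the factors. No Young symmetrizer annihilates $e_1\otimes\dots\otimes e_4$. So this span is the space of all trace-free tensors of order four.

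By (21), $Q$ is orthogonal to this space. Hence $Q$ is a sum of terms each containing the scalar product of two of its arguments. Averaging over the symmetries $p\leftrightarrow q$ and $u\leftrightarrow v$, we find a matrix $L$ and a linear form $\lambda$ such that
$$DM(A)[H]=LH+HL^T+\lambda(H)I\qquad\text{whenever }\operatorname{tr}H=0.$$
For unit $v$ and $p,q\perp v$, this gives
$$-Q(v,p;v,q)=\langle Lv,v\rangle\langle p,q\rangle+\langle Lp,q\rangle.$$
By (20), $L$ is symmetric. This is (6) at $A$. □

## 5. The classical updates and the case of smooth equations

The scale vectors used in practice are built from $s$ and $Bs$. For these, Theorem 4.6 takes a simple form.

**Corollary 5.1.** *Let $n\ge4$ and let $\Omega$ be connected. Suppose that $c(s,B)$ depends on $B$ only through $Bs$. Then the update is admissible if and only if it has a weight $M_0+\beta B$, with constant $M_0\in\mathbb S^n$ and $\beta\in\mathbb R$.*

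*Proof.* Such a weight satisfies (6) with $L=\beta M^{-1}/2$. Conversely, let $M$ be a compatible weight of the update. At a point where $M=I$, write
$$DM[H]=LH+HL+\lambda(H)I+(\operatorname{tr}H)R\qquad\text{for all }H\in\mathbb S^n.$$
By hypothesis, $DM[H]s\in\mathbb Rs$ whenever $Hs=0$. For trace-free $H$ this gives $HLs\in\mathbb Rs\cap s^\perp=\{0\}$. Hence $Ls\in\mathbb Rs$ for all $s$, and $L$ is scalar. Taking $\operatorname{tr}H\neq0$ then shows that $R$ is scalar.

Thus $dM=\beta\,dB+\lambda M$ on $\Omega$, with a smooth function $\beta$ and a smooth form $\lambda$. Exterior differentiation gives $(d\beta-\beta\lambda)\wedge dB+(d\lambda)M=0$. Evaluating on pairs $H,H'$ with $H,H',M$ independent, we get $d\beta=\beta\lambda$ and $d\lambda=0$.

Locally $\lambda=d\phi$. Then $\beta_0=e^{-\phi}\beta$ is constant and $e^{-\phi}M=M_0+\beta_0B$. The pair $(M_0,\beta_0)$ is locally unique up to a positive constant factor, so connectedness finishes the proof. □

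The case $\beta=0$ is the weighted PSB update. For $\beta\ne0$, the update agrees to first order with BFGS applied to $M_0+\beta B$, as in the structured methods of [8].

**Corollary 5.2.** *Let $n\ge4$, let $\varphi$ be smooth and positive on an open interval, and let $\Omega$ consist of the matrices with spectrum in this interval. An update with weight $\varphi(B)$ is admissible if and only if $\varphi$ is a polynomial of degree at most two. In particular, on the positive definite cone the weight $B^p$ is allowed exactly for $p\in\{0,1,2\}$.*

*Proof.* If $\varphi(t)=a_0+a_1t+a_2t^2$, then (6) holds with $L=\varphi(B)^{-1}(\frac12a_1I+a_2B)$.

Conversely, let $B=\operatorname{diag}(t_1,\dots,t_n)$ with distinct $t_i$, and take $H=e_i\odot e_j$, $i\ne j$. The $(i,j)$ entry of $DM[H]$ is the divided difference $\varphi[t_i,t_j]$ (see [4]). So (6) gives
$$\varphi[t_i,t_j]=\varphi(t_i)L_{ii}+\varphi(t_j)L_{jj}.$$
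Hence $\varphi[t_1,t_2]-\varphi[t_1,t_3]=\varphi[t_4,t_2]-\varphi[t_4,t_3]$. This means that all third divided differences of $\varphi$ vanish. □

The multifunction is essential in these results. Without it, the next step is taken along the current residual, and this corrects the errors caused by an inaccurate scale vector.

**Theorem 5.3.** *Let $F\equiv0$, and let (A) hold with $A$ positive definite. Suppose that*
$$\|A^{-1/2}(c(s,A)-As)\|<\tfrac1{10}\qquad\text{whenever }\langle As,s\rangle=1.$$
*If $(x_0,B_0)$ is close enough to $(\bar x,A)$, with $B_0\in\mathbb S^n$, then the sequence generated by (2) reaches $\bar x$ or converges to it q-superlinearly.*

*Proof.* We may assume $A=I$. Keep the notation of Theorem 3.2, whose estimates (13) and (14) do not depend on the update. As long as $\bar x$ is not reached, put
$$s_k=\frac{d_k}{\|d_k\|},\qquad a_k=\langle|E_k|s_k,s_k\rangle,\qquad r_k=\frac{f(x_{k+1})}{\|d_k\|}=-E_ks_k+z_k,$$
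where $\|z_k\|=\sigma_k$.

Suppose that $\|E_k\|$ and $\sigma_k$ are small. Then $c(s_k,B_k)=s_k+\zeta$ with $\zeta\perp s_k$ and $\|\zeta\|\le1/10$. Let $P=I-s_ks_k^T$ and $\Delta=r_k\odot s_k-\langle r_k,s_k\rangle s_ks_k^T$. By (4),
$$E_{k+1}-E_k-\Delta=(Pr_k)\odot\zeta-\langle r_k,s_k\rangle\zeta\zeta^T+O(\|r_k\|^2).$$
The right-hand side has nuclear norm at most $\|r_k\|/4$. Also $\|\Delta\|_F\le\sqrt2\|r_k\|$ and $\|E_k+\Delta-PE_kP\|_*\le3\sigma_k$. By (3),
$$\|E_{k+1}\|_*\le\|E_k\|_*-a_k+\tfrac14\|r_k\|+3\sigma_k,\qquad\|E_{k+1}-E_k\|_F\le2\|r_k\|.\tag{23}$$

The unit vector $u=r_k/\|r_k\|$ is parallel to $(I+E_{k+1})s_{k+1}$. The second inequality in (23) ensures $\|E_{k+1}\|\le1/6$, so $\langle|E_{k+1}|u,u\rangle\le2a_{k+1}$. Since $W\mapsto|W|$ is nonexpansive on $\mathbb S^n$ for the Frobenius norm [4], we get
$$\langle|E_k|u,u\rangle\le2a_{k+1}+2\|r_k\|.$$
The Cauchy-Schwarz inequality now gives
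$$\|r_k\|\le|\langle E_ks_k,u\rangle|+\sigma_k\le\sqrt{2a_k(a_{k+1}+\|r_k\|)}+\sigma_k\le a_k+\tfrac12(a_{k+1}+\|r_k\|)+\sigma_k.$$
Thus $\|r_k\|\le2a_k+a_{k+1}+2\sigma_k$.

Put $V_k=\|E_k\|_*-a_k/4\ge\frac34\|E_k\|$. Then (23) yields
$$V_{k+1}\le V_k-\tfrac14a_k+4\sigma_k.$$
As in Theorem 3.2, induction with (14) keeps $E_k$ small and gives $\sum a_k<\infty$. By (3), $E_ks_k\to0$, and (13) completes the proof. □

**Remark 5.4.** The proof also gives $\sum\|r_k\|<\infty$, so the matrices $B_k$ converge. For DFP and BFGS, convergence of the matrices is due to Ge and Powell [13].

**Example 5.5.** Let $\Omega$ be the positive definite cone in dimension $n\ge4$. Consider the update (4), without remainder, whose weight is
$$M(B)=B+\tfrac1{20}B(I+B)^{-1}.$$
For $A\in\Omega$ and $\langle As,s\rangle=1$, put $u=A^{1/2}s$ and $D=\frac1{20}(I+A)^{-1}$. Then
$$A^{-1/2}(c(s,A)-As)=\frac{Du-\langle Du,u\rangle u}{1+\langle Du,u\rangle},$$
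which has norm at most $1/20$. By Theorem 5.3, this update is locally q-superlinearly convergent at every minimizer with positive definite Hessian of every smooth function.

By Corollary 5.2 it is not admissible. By Theorem 4.6, there is a positive definite quadratic for which, after the addition of suitable convex functions, the method converges only linearly from arbitrarily good initial data.

## 6. Concluding remarks

For smooth memoryless symmetric updates of rank at most two in dimension $n\ge4$, local q-superlinear convergence under Assumption (A) is equivalent to the first-order conditions (5) and (6). The least-change structure is therefore necessary for generalized equations, although it is not necessary for unconstrained minimization. Besides the classical formulas, the classification contains further convergent updates, such as those with weight $I+B^2$ and those of Remark 2.5(2).

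Step 4 of the proof of Theorem 4.6 uses four orthogonal directions, and we do not know the answer for $n=2$ or $n=3$. Updates with memory, self-scaling updates and singular formulas such as SR1 are not covered.
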